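# Asymptotically Optimal Estimates of Well-Separated Singular Values from the Triangular Factors of PbP-QLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PbP-QLP algorithm approximates the leading singular values of an $n\times n$ matrix $A$ in $m$ passes of $d$ vectors. We determine how accurate any such approximation can be, constant included, in the following regime: $m\ge2$ is fixed, a fixed number of singular values $\sigma_i$ tend to distinct positive limits, the others are at most $\delta$, both $d$ and $n/d$ tend to infinity, and $n\delta^{4m-4}$ is bounded. A correction that needs no further pass has an asymptotically Gaussian relative error, with worst-case standard deviation $2^{5/2-2m}(\delta/\sigma_i)^{2m-2}\sqrt n/d$. No adaptive randomized algorithm that alternates between $A^T$ and $A$ has a better worst case at any confidence level. If each pass may apply both $A^T$ and $A$, the optimum is $2^{2-2m}(\delta/\sigma_i)^{2m-1}\sqrt n/d$. When also $n\delta^{2m-2}/d\to0$, the best method that never overestimates is worse than the first optimum by the factor $\sqrt{2n}$.

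## I. Introduction

The leading singular values of a data matrix are needed in principal component analysis, rank determination and norm estimation. For a large matrix, their cost is governed by the number of times the matrix is read.

The Projection-based Partial QLP (PbP-QLP) of Kaloorazi and Chen [1] reads $A$ in $m=2q+2$ passes. It draws a Gaussian matrix $\Phi$ with $d$ columns, computes an orthonormal basis $\bar P$ of $(A^TA)^qA^T\Phi$, and factors $D=A\bar P$. Theorem 5 of [1] asserts that $\sigma_i(D)\le\sigma_i$, with a relative error of order $\delta_i^{2m}n/d$, where $\delta_i$ is the ratio of the largest trailing singular value to $\sigma_i$. The correct exponent is $2m-2$, as an example in Section V shows.

This raises the question of what $m$ passes can achieve if the vectors and the final extraction are chosen freely. We answer it asymptotically for singular values that are well separated from one another and from the rest of the spectrum.

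### A. Our Contributions

In each pass, a *two-sided* algorithm chooses two $n\times d$ matrices and receives the product of $A$ with one and of $A^T$ with the other. An *alternating* algorithm, such as PbP-QLP, receives one product per pass, with $A^T$ and $A$ in turn. The choices and outputs $\hat\sigma_i$ are arbitrary measurable functions of earlier answers and a random seed. An algorithm is *certified* if $\hat\sigma_i\le\sigma_i(A)$ for every matrix and every seed. Arithmetic is exact.

Table I gives the worst-case errors in the regime of the abstract. Each entry is both attained and a lower bound for all algorithms of its type.

**Table I.** Optimal asymptotic relative error.

| Algorithms | Error | Kind |
|---|---|---|
| Certified, if $n\delta^{2m-2}/d\to0$ | $2^{3-2m}\,\delta_i^{2m-2}\,n/d$ | bias |
| Alternating | $2^{5/2-2m}\,\delta_i^{2m-2}\sqrt n/d$ | Gaussian standard deviation |
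| Two-sided | $2^{2-2m}\,\delta_i^{2m-1}\sqrt n/d$ | Gaussian standard deviation |

The last two rows are attained by a new estimator, the moment-corrected QLP (MC-QLP). Its alternating form uses only $\Phi^T\Phi$ and the triangular factors that PbP-QLP computes along the way.

We also find the optimal constant for each limiting distribution of the trailing singular values that has at least $m+1$ positive support points. MC-QLP attains it without knowing the distribution, and estimates its own standard error. The matching lower bound holds even for an algorithm that is told every singular value except the one it must estimate.

### B. Notation

We write $A=U\Sigma V^T\in\mathbb R^{n\times n}$, with singular values $\sigma_1\ge\dots\ge\sigma_n$ and $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Given a bound $\delta\ge\sigma_{k+1}$, put $\delta_i=\delta/\sigma_i$. Let
$$s=\begin{cases}2&\text{for alternating algorithms,}\\1&\text{for two-sided algorithms,}\end{cases}\qquad t=2m-s.$$
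The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Total variation distance is TV, $g$ is a standard normal variable, and $O_P,o_P$ denote orders in probability.

Section II reviews earlier work, Section III defines MC-QLP, and Section IV states the theorems. Section V works out two examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

### A. Methods for Extracting Singular Values

The randomized SVD [2], PbP-QLP and block Lanczos methods [3] return singular values of a projection of $A$, so they are certified. Gu [4] proved the bound of order $\delta_i^{2m-2}n/d$ for subspace iteration; see also Saibaba [5]. Lazzarino, Al Daas and Nakatsukasa [6] and Nakatsukasa and Tang [7] showed that Nyström-type extractions from given subspaces can be more accurate than Rayleigh–Ritz. These works analyze particular methods.

The closest antecedent of our estimator is due to Swartworth and Woodruff [8]. They subtract a multiple of the identity from a Gaussian sketch of a symmetric matrix, obtaining an additive eigenvalue error $O(\|A\|_F/\sqrt d)$. We borrow this centering. Their error bound does not vanish with the trailing singular values. To remove that floor, we center two moment matrices and take their ratio, as in matrix pencil methods [9].

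### B. Lower Bounds

Simchowitz, El Alaoui and Recht [10] bounded the number of adaptive products needed for principal component analysis. Chewi et al. [11] reduced adaptive algorithms to block Krylov methods, and this reduction is used in [12], [13]. Our Lemma 1 is a version of it that tracks passes and sides. Epperly and Webber [14] proved sharp minimax results on the choice of embedding in the randomized SVD. We know of no earlier determination of the optimal singular value error for a fixed number of passes.

Theorem 2 follows the pattern of local asymptotic minimax theory [15]. The extremal measure in Theorem 4 is the Chebyshev design of Kiefer and Wolfowitz [16].

## III. Moment-Corrected QLP (MC-QLP)

### A. The Alternating Form

Let $\Phi_0=\Phi$ be $n\times d$ standard Gaussian, and let $\Phi_1=A^T\Phi_0$, $\Phi_2=A\Phi_1$, and so on up to $\Phi_m$. PbP-QLP follows its $j$th product with an unpivoted QR factorization. If $R_j$ is the triangular factor, then
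$$\Phi_j^T\Phi_j=(R_j\cdots R_1)^T(R_j\cdots R_1).$$
Define $M_L[\lambda^{2j}]=\Phi_j^T\Phi_j$ for $0\le j\le m$, and extend $M_L$ linearly to even polynomials $r(\lambda)$.

Let $[X\ X_\perp]$ be an orthogonal eigenvector matrix of $M_L[\lambda^{2m}]$, where $X$ belongs to the $k$ largest eigenvalues. The centered moments are
$$\bar M_L[r]=M_L[r]-\hat\tau(r)I,\qquad \hat\tau(r)=\frac{\operatorname{tr}(X_\perp^TM_L[r]X_\perp)}{d-k}.$$
In the alternating form we set $\bar M_R=\bar M_\times=\bar M_L$ and $[Y\ Y_\perp]=[X\ X_\perp]$.

### B. The Two-Sided Form

Here a second sequence $\Omega_0$, $\Omega_1=A\Omega_0$, $\Omega_2=A^T\Omega_1,\dots$ starts from an independent Gaussian matrix. It defines $\bar M_R$ and $[Y\ Y_\perp]$ in the same way. On odd polynomials we set $\bar M_\times[\lambda^{2j-1}]=\Phi_j^T\Omega_{j-1}$, without centering.

In both forms, let $\mathcal P$ consist of the polynomials $p(\lambda)=\delta^tP(\lambda/\delta)$, where $P$ is monic of degree $t$, has the parity of $t$, and has coefficients of modulus at most $2^t$.

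**Algorithm 1 (MC-QLP).** The inputs are $A,k,d,m,\delta$.

1. Make the $m$ passes and form the moments.
2. Find $\hat p\in\mathcal P$ minimizing $f(p)=\|X_\perp^T\bar M_\times[p]Y_\perp\|_F$.
3. Form $K_L=X^T\bar M_L[\lambda^s\hat p]X$, $K_R=Y^T\bar M_R[\lambda^s\hat p]Y$ and $K_\times=X^T\bar M_\times[\hat p]Y$.
4. Let $\hat\sigma_i^{-s}$ be the $i$th smallest singular value of $K_L^{-1/2}K_\times K_R^{-1/2}$.
5. Return $\hat\sigma_i$ and the standard errors $\hat\varepsilon_i=f(\hat p)/(\sqrt s\,d^2\hat\sigma_i^t)$. Return zeros if Step 4 is undefined.

The block in Step 2 is almost free of the leading singular values. It therefore measures how strongly $p$ damps the trailing ones.

## IV. Theoretical Analysis

We consider sequences of problems indexed by $n$, with $k\ge1$ and $m\ge2$ fixed, under two assumptions.

- **(A1)** $d\to\infty$, $n/d\to\infty$, and $n\delta^{4m-4}$ is bounded.
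- **(A2)** $\sigma_1,\dots,\sigma_k$ tend to distinct positive limits, and $\sigma_{k+1}\le\delta$. The empirical distribution of $x_j=\sigma_j/\delta$, $j>k$, converges weakly to a measure $\nu$ on $[0,1]$.

For example, (A1) holds if $d\to\infty$, $d^2\le n$, and the classical error scale $n\delta^{2m-2}/d$ is bounded. We call $\nu$ *rich* if its support contains at least $m+1$ points of $(0,1]$. Define
$$h_j=\min\Big\{\int P^2d\nu:\ P\text{ monic of degree }j,\text{ with the parity of }j\Big\},$$
$$\varepsilon_i=\frac{\delta_i^t}{d}\sqrt{\frac{n\,h_t}{s}},\qquad \beta_i=\frac{\delta_i^{2m-2}\,n\,h_{m-1}}{2d}.$$

### A. The Error of MC-QLP

**Theorem 1.** Under (A1) and (A2), the variables
$$\frac{d}{\delta_i^t\sqrt n}\Big(\frac{\hat\sigma_i}{\sigma_i}-1\Big),\qquad i=1,\dots,k,$$
from Algorithm 1 converge jointly in distribution to independent $N(0,h_t/s)$ variables. If $h_t>0$, then $\hat\varepsilon_i/\varepsilon_i\to1$ in probability.

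*Proof.* See Appendix A.

**Remark 1.** For flat or rapidly decaying trailing singular values, $h_t=0$. The theorem then gives only an error $o_P(\delta_i^t\sqrt n/d)$. We claim no advantage over PbP-QLP under rapid decay.

### B. A Lower Bound for All Algorithms

**Theorem 2.** Assume (A1) and (A2) with $\nu$ rich, and fix $i\le k$. Let $T_n\to\infty$ with $T_n\varepsilon_i\to0$. Let $\mathcal N$ consist of the matrices $B$ that have the singular values of $A$, except that $\sigma_i$ may change by a relative amount of at most $T_n\varepsilon_i$. Then, for every $y>0$ and every sequence of algorithms of the type given by $s$,
$$\limsup_{n\to\infty}\ \inf_{B\in\mathcal N}\ \mathbb P\Big\{\Big|\frac{\hat\sigma_i}{\sigma_i(B)}-1\Big|\le y\,\varepsilon_i\Big\}\le\mathbb P\{|g|\le y\}.$$

*Proof.* See Appendix B.

**Remark 2.** Theorems 1 and 2 match at every confidence level. In this regime, neither restarts nor adaptive choices of vectors can improve the leading constant.

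### C. Certified Algorithms

By block Lanczos we mean the alternating algorithm that returns the singular values of $A$ (of $A^T$ if $m$ is odd) restricted to the span of $\Phi_{m-1},\Phi_{m-3},\dots$. For $m=2$ these are the values $\sigma_i(D)$ of PbP-QLP.

**Theorem 3.** Assume (A1), (A2) and $n\delta^{2m-2}/d\to0$, and fix $i\le k$.

(a) Block Lanczos satisfies
$$0\le1-\hat\sigma_i/\sigma_i\le(h_{m-1}+o_P(1))\,\delta_i^{2m-2}n/(2d).$$

(b) If $\nu$ is rich, then for every sequence of certified algorithms, even two-sided ones, there are matrices with the singular values of $A$ on which
$$1-\hat\sigma_i/\sigma_i\ge(1-o_P(1))\beta_i.$$

*Proof.* See Appendix C.

### D. Worst-Case Constants

Fix disjoint compact intervals $I_1>\dots>I_k$ of positive length in $(0,\infty)$. Let $\mathcal A$ be the class of $n\times n$ matrices with $\sigma_j\in I_j$ for $j\le k$ and $\sigma_{k+1}\le\delta$.

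**Theorem 4.** Assume (A1), and fix $i\le k$ and $y>0$.

(a) With the supremum taken over algorithms of the type given by $s$,
$$\sup\ \inf_{A\in\mathcal A}\mathbb P\Big\{\Big|\frac{\hat\sigma_i}{\sigma_i}-1\Big|\le y\,\frac{2^{1-t}\delta_i^t}{d}\sqrt{\frac ns}\Big\}\longrightarrow\mathbb P\{|g|\le y\},$$
and MC-QLP attains the limit.

(b) Suppose also that $n\delta^{2m-2}/d\to0$. With the supremum taken over certified algorithms of either type,
$$\sup\ \inf_{A\in\mathcal A}\mathbb P\Big\{1-\frac{\hat\sigma_i}{\sigma_i}\le y\,2^{3-2m}\delta_i^{2m-2}\frac nd\Big\}\longrightarrow\begin{cases}1,&y>1,\\0,&y<1.\end{cases}$$

*Proof.* See Appendix D.

**Remark 3.** If $\delta\sqrt n\to0$, the order $\delta_i^{2m}n/d$ asserted in [1] is negligible compared with the two-sided optimum. No algorithm with the same number of passes and vectors then attains it over $\mathcal A$.

### E. Computational Cost

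For fixed $m$, the moments cost $O(nd^2)$ operations beyond the passes. Steps 2–5 cost $O(d^3)$, since Step 2 is a box-constrained least-squares problem in $m-1$ unknowns. The alternating form thus adds work of the same order as the QR factorizations of PbP-QLP.

## V. Examples

### A. A Flat Trailing Spectrum

Let $k=1$, $d<n$ and $\Sigma=\operatorname{diag}(1,\delta,\dots,\delta)$. Let $\omega$ be the squared tangent of the angle between the first left singular vector and the range of $\Phi$. Maximizing the Rayleigh quotient over the range of $\Sigma^{m-1}U^T\Phi$ gives
$$\sigma_1(D)^2=\frac{1+\delta^{2m}\omega}{1+\delta^{2m-2}\omega}.$$
For almost every fixed $\Phi$, the error has exact order $\delta^{2m-2}=\delta^{4q+2}$ as $\delta\to0$. This contradicts the exponent $4q+4$ in [1, Theorem 5].

### B. Low Rank Plus Noise

Adding square Gaussian noise of norm $\delta$ to a matrix of fixed rank, as in the first test family of [1], gives the quarter-circle law for $\nu$. The minimizing polynomials are the monic Chebyshev polynomials of the second kind, and $h_j=4^{-j}$. Hence
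$$\varepsilon_i=\Big(\frac{\delta_i}2\Big)^t\frac{\sqrt{n/s}}d,\qquad\beta_i=\Big(\frac{\delta_i}2\Big)^{2m-2}\frac n{2d}.$$
Under the hypotheses of Theorem 3, alternating MC-QLP improves on the best certified method by the factor $\sqrt{n/2}$, for every fixed $m$.

## VI. Conclusion

For well-separated singular values and a fixed number of passes, we found the optimal asymptotic error of certified, alternating and two-sided algorithms. Under the hypotheses of Theorem 3, two-pass PbP-QLP is already worst-case optimal among certified methods. Giving up certification gains a factor $\sqrt{2n}$, and two-sided passes gain one more power of the gap ratio. Multiple leading singular values, growing $k$ or $m$, and rounding errors are not covered, and we report no numerical experiments.

## Appendix A: Proof of Theorem 1

Put $\rho=\delta^t\sqrt n$ and $\kappa=\delta^s\rho$. By (A1), $\delta\to0$, $\rho=O(1)$ and $\kappa=o(\rho)$.

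Let $Z=U^T\Phi_0$. Let $Z'=V^T\Omega_0$ in the two-sided form and $Z'=Z$ in the alternating form. Denote their first $k$ rows by $F,F'$ and their other rows by $z_j^T,z_j'^T$. Before centering,
$$M_\times[r]=F^Tr(\Sigma_k)F'+\tau(r)I+N[r],\qquad N[r]=\sum_{j>k}r(\sigma_j)\big(z_jz_j'^T-\mathbb E z_jz_j'^T\big).$$
Here $\tau(r)=\sum_{j>k}r(\sigma_j)$ if $Z'=Z$, and $\tau(r)=0$ otherwise. The matrices $M_L$ and $M_R$ have the same form with two equal factors, so the estimates below apply to them as well.

Put $X_0=F^T(FF^T)^{-1/2}$, define $Y_0$ likewise from $F'$, and let $|r|^2=\sum_{j>k}r(\sigma_j)^2$. For unit vectors $u,v$ independent of the trailing rows, $u^TN[r]v$ has mean zero and variance at most $2|r|^2$. The variance of $\operatorname{tr}N[r]$ is at most $2d|r|^2$. Thus
$$\begin{gathered}\|N\|_F=O_P(d|r|),\qquad \|X_0^TNY_0\|=O_P(|r|),\\ \|X_0^TN\|_F+\|NY_0\|_F+|\operatorname{tr}N|=O_P(\sqrt d\,|r|).\end{gathered}\tag{1}$$
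Each $p\in\mathcal P$ is a bounded combination of the polynomials $\delta^{t-j}\lambda^j$. So (1) holds uniformly over $\mathcal P$, with $|r|$ replaced by $\rho$ for $r=p$, and by $\kappa$ for $r=\lambda^sp$ or $r=\lambda^{2m}$.

**The subspaces.** Write $M_L[\lambda^{2m}]-\tau I=S+N$, where $S=F^T\Sigma_k^{2m}F$. The $k$ nonzero eigenvalues of $S$ have order $d$, while $\|N\|=O_P(d\kappa)=o_P(d)$. The eigenvalues $\Theta$ of $S+N$ belonging to $X_\perp$ satisfy $\|\Theta\|\le\|N\|$ and
$$\Theta X_\perp^TX_0=X_\perp^TX_0\,(X_0^TSX_0)+X_\perp^TNX_0.$$
Therefore
$$\|X_\perp^TX_0\|\le\frac{\|NX_0\|}{\lambda_k(S)-\|N\|}=O_P(\kappa/\sqrt d).$$
The output is unchanged by rotating the columns of $X$. We may thus assume
$$\|X-X_0\|=O_P(\kappa/\sqrt d),\quad\|FX_\perp\|=O_P(\kappa),\quad\Gamma:=FX=\sqrt d\,(I+o_P(1)).\tag{2}$$
The same holds for $Y$ and $\Gamma':=F'Y$.

**The small matrices.** By (1) and (2), $X^TNY=X_0^TNY_0+o_P(\rho)$ for $r=p$ and $r=\lambda^sp$. Wherever centering is used,
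$$\hat\tau-\tau=\frac{\operatorname{tr}(X_\perp^TF^Tr(\Sigma_k)FX_\perp)+\operatorname{tr}N-\operatorname{tr}(X^TNX)}{d-k}=O_P\Big(\frac{\kappa^2}d+\frac\rho{\sqrt d}\Big)=o_P(\rho).$$
Let $G[P]=X_0^TN[p]Y_0/\rho$, using the noise term of $M_\times$, and let $\hat P$ correspond to $\hat p$. Then
$$\begin{aligned}K_L&=\Gamma^T\Sigma_k^s\hat p(\Sigma_k)\Gamma+o_P(\rho),\\ K_R&=\Gamma'^T\Sigma_k^s\hat p(\Sigma_k)\Gamma'+o_P(\rho),\\ K_\times&=\Gamma^T\hat p(\Sigma_k)\Gamma'+\rho\,G[\hat P]+o_P(\rho).\end{aligned}$$
Removing the factors $\Gamma,\Gamma'$ by congruence does not change the singular values in Step 4. Since $\hat p(\sigma_i)=\sigma_i^t(1+o(1))$, they are the singular values of
$$\Sigma_k^{-s}+\frac\rho d\big(\Sigma_k^{-m}G[\hat P]\Sigma_k^{-m}+o_P(1)\big).$$
The diagonal entries of $\Sigma_k^{-s}$ stay separated, and $\rho/d\to0$. First-order perturbation gives
$$\frac{\hat\sigma_i}{\sigma_i}-1=-\frac{\rho}{s\,d\,\sigma_i^t}\big(G_{ii}[\hat P]+o_P(1)\big).\tag{3}$$

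**The polynomial.** The same estimates give $f(p)=\|N[p]\|_F+o_P(d\rho)$ uniformly over $\mathcal P$. For fixed $P$, the mean of $\|N[p]\|_F^2$ is $(d^2+O(d))|p|^2$. Each entry of $N[p]$ has fourth moment $O(\rho^4)$, and entries with disjoint index sets are independent. The variance of $\|N[p]\|_F^2$ is therefore $O(d^3\rho^4)$. It follows that
$$\frac{f(p)^2}{d^2\rho^2}\to\int P^2d\nu\quad\text{in probability}.\tag{4}$$
The convergence is uniform over $\mathcal P$, because these are quadratic forms in a fixed dimension.

Write a monic polynomial with the parity of $t$ as $x^{t\bmod2}Q(x^2)$. Moving each root of $Q$ to the nearest point of $[0,1]$ does not increase $|Q|$ on $[0,1]$. Hence some minimizer $P_*$ for $h_t$ satisfies the coefficient bound defining $\mathcal P$.

By (4) and the orthogonality property of $P_*$,
$$\int(\hat P-P_*)^2d\nu=\int\hat P^2d\nu-h_t\to0$$
in probability. Split $\hat P-P_*$ into a part in the null space of this quadratic form and a part in a fixed complement. The second part tends to zero. The first is bounded, and $G$ tends to zero in mean square on a basis of the null space. Thus $G[\hat P]=G[P_*]+o_P(1)$.

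**The limit.** We have $G_{ii}[P_*]=n^{-1/2}\sum_{j>k}P_*(x_j)\chi_{ji}$, where the $\chi_{ji}$ are independent. They are distributed as $g^2-1$ in the alternating form, and as a product of two independent standard normals in the two-sided form. In both cases their variance is $s$.

The central limit theorem gives independent $N(0,sh_t)$ limits, and (3) proves the first claim. The second follows from (4). ∎

## Appendix B: Proof of Theorem 2

Consider matrices
$$\operatorname{diag}(\sigma_j:j\le k,\ j\ne i)\ \oplus\ U\Sigma V^T,\qquad\Sigma=\operatorname{diag}(\sigma,\sigma_{k+1},\dots,\sigma_n),\tag{5}$$
where $U,V$ are independent Haar orthogonal matrices. Products with (5) can be computed from products with its second block. We may therefore work with that block and take $k=i=1$.

A *slot* $a$ is a pass together with a side available in that pass. The side is right for vectors multiplied by $A$ and left for vectors multiplied by $A^T$. A slot of pass $\ell$ has depth $m_a=m-\ell+1$.

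Give each slot an independent $n\times d$ Gaussian matrix $Z_a$. Assign the columns of $\Sigma^jZ_a$ to the side of $a$ if $j$ is even, and to the other side if $j$ is odd. Call $(a,b,j)$ *admissible* if $0\le j\le m_a+m_b$ and $j$ is even exactly when $a$ and $b$ have the same side. Define the data
$$\mathcal D(\sigma)=\{Z_a^T\Sigma^jZ_b:(a,b,j)\text{ admissible}\}.$$

**Lemma 1.** Let $n>2md$. For any algorithm, $U$ and $V$ can be coupled with the $Z_a$ so that:

1. The answers are a function of $\mathcal D(\sigma)$ and independent randomness. This function does not depend on $\Sigma$.
2. For every right query $v$, the vector $V^Tv$ lies in the span of the right columns of $\Sigma^jZ_a$ with $j\le m_a-1$. The same holds on the left with $U$.

*Proof.* We reveal $U$ and $V$ gradually. Suppose $V$ is known on a subspace $E$. We use two operations.

- To reveal $V^Tv$, take the component of $v$ orthogonal to $VE$. If it is nonzero, normalize it. Let its preimage be the normalized projection onto $E^\perp$ of an unused column of the current slot's $Z_a$.
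- To reveal $Vw$, take the component of $w$ orthogonal to $E$. If it is nonzero, normalize it. Let its image be an independent uniform unit vector in $(VE)^\perp$.

Treat $U$ in the same way. Given the past, a Haar matrix is a uniformly random isometry between the unrevealed complements. Both operations therefore have the correct conditional laws. Completing $U,V$ uniformly at the end gives independent Haar matrices.

In each pass, apply the first operation to all queries, multiply the results by $\Sigma$, and apply the second operation to obtain the answers. By induction, the pulled-back queries of pass $\ell$ are combinations of columns of $\Sigma^jZ_a$ on the appropriate side, with $j\le m_a-1-(m-\ell)$. Multiplication by $\Sigma$ raises $j$ by one. This proves claim 2.

Store all vectors of $E$ as such formal combinations. Both operations then need only inner products of columns on the same side, and these belong to $\mathcal D(\sigma)$. This proves claim 1. ∎

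**Lemma 2.** If $\sigma/\sigma_1\to1$ and $\varepsilon/\varepsilon_1\to2y$, then
$$\limsup\operatorname{TV}\big(\mathcal D(\sigma),\mathcal D(\sigma(1+\varepsilon))\big)\le\mathbb P\{|g|\le y\}.$$

*Proof.* Rescale so that $\sigma=1$. Let $w_a^T$ be the first row of $Z_a$, let $W_a$ hold its other rows, and let $\Lambda=\operatorname{diag}(x_j)$. Then
$$Z_a^T\Sigma^jZ_b=\sigma^jw_aw_b^T+\delta^jW_a^T\Lambda^jW_b.$$

*Step 1: rescaling the first rows.* In the second experiment, replace $w_a$ by $\theta_aw_a$, where $\theta_a=(1+\varepsilon)^{-m_a}$. In the alternating case, multiply the $\theta_a$ of the first pass by a further factor $\sqrt{1+\gamma}$, with
$$\gamma=-\frac{2\varepsilon\delta^2}{h_t}\int x^{2m}P_*\,d\nu.$$
Here $P_*$ is the minimizer for $h_t$. Since $\theta_a=1+O(\varepsilon)$, Pinsker's inequality bounds the change in total variation by $O(\varepsilon\sqrt d)=O(\delta^t\sqrt{n/d})=o(1)$. The two sets of data now differ by
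$$\Delta_j^{ab}\,w_aw_b^T,\qquad\Delta_j^{ab}=\theta_a\theta_b(1+\varepsilon)^j-1.$$

*Step 2: reduction to a fixed dimension.* Condition on all $w_a$. Rotate the columns of each $Z_a$ so that $w_a$ points along the first coordinate, and write $W_a=[\xi_a\ W_a']$. Let $\Pi$ project onto the span of all $\Lambda^jW_a'$ with $j\le2m$. Its rank is $O(d)$.

Condition also on all $W_a'$ and $\Pi\xi_a$. This fixes every entry of the data except the $(1,1)$ entries, and the fixed entries agree in the two experiments. What remains is the vector $S$ with coordinates
$$S_j^{ab}=n^{-1/2}\big(\xi_a^T\Lambda^j\xi_b-\text{its conditional mean}\big),$$
indexed by admissible triples with $\{a,b\}$ unordered. Its dimension depends only on $m$. In the second experiment it is shifted by
$$v_j^{ab}=\Delta_j^{ab}\,\|w_a\|\|w_b\|/(\delta^j\sqrt n).$$

With probability tending to one, $\|\Pi\xi_a\|^2\le\sqrt{nd}$ and $\big|\|w_a\|^2/d-1\big|\le d^{-1/4}$ for all $a$. It suffices to treat an arbitrary sequence of conditioning values with these properties.

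*Step 3: a Gaussian limit in total variation.* Write $\xi_a=\Pi\xi_a+(I-\Pi)\zeta_a$ with independent standard Gaussian $\zeta_a$. The terms of $S$ that are linear in $\zeta$ have variance $o(1)$. Also,
$$\|(I-\Pi)\Lambda^j(I-\Pi)-\Lambda^j\|_F^2=O(d)=o(n).$$
Thus $S^{ab}_j$ differs from the centered sum $n^{-1/2}(\zeta_a^T\Lambda^j\zeta_b-\mathbb E\,\zeta_a^T\Lambda^j\zeta_b)$ by $o(1)$ in mean square. By the central limit theorem, $S$ converges in distribution to $N(0,C)$.

The matrix $C$ has one diagonal block for each pair $\{a,b\}$, with entries $(1+\mathbf 1_{a=b})\int x^{j+l}d\nu$. It is positive definite because $\nu$ is rich.

For a vector $u$, write $u^TS=\zeta^TH\zeta+(\text{affine terms})$ with $H$ symmetric. For large $n$ and constants $c_1,c_2>0$,
$$\|H\|^2\le c_1\|u\|^2/n,\qquad\|H\|_F^2\ge c_2\|u\|^2.$$
Diagonalizing $H$ and using the concavity of the logarithm gives
$$|\mathbb Ee^{\mathrm iu^TS}|\le\det(I+4H^2)^{-1/4}\le\big(1+4c_1\|u\|^2/n\big)^{-c_2n/(4c_1)}.$$
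The last expression decreases in $n$ and is integrable once $n$ is large. Dominated convergence and Fourier inversion give convergence of the densities. By Scheffé's lemma, $S\to N(0,C)$ in total variation.

*Step 4: the shift.* Every $\Delta_j^{ab}$ is $O(\varepsilon)$, so $v_j^{ab}=O(\delta^{t-j})\to0$ for $j<t$.

Call a pair *principal* if it consists of the first-pass slot taken twice (alternating case), or of the two first-pass slots (two-sided case). For any other pair, an admissible $j\ge t$ must equal $m_a+m_b$. In the two-sided case this gives $\Delta_j^{ab}=0$. In the alternating case it gives $\Delta_j^{ab}=O(\varepsilon\delta^2)$ and $j\le t+1$. In both cases $v_j^{ab}\to0$.

For the principal pair, $\Delta_t=-s\varepsilon(1+o(1))$. In the alternating case, also $\Delta_{2m}=\gamma$. For $j$ of the parity of $t$, the integral $\int x^jP_*d\nu$ vanishes if $j<t$ and equals $h_t$ if $j=t$. Hence, for every admissible $j$,
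$$v_j\to-\alpha\int x^jP_*\,d\nu,\qquad\alpha=2y\sqrt{s/h_t}.$$

The principal block of $C$ is $s$ times the moment matrix. So the limiting shift satisfies $v^TC^{-1}v=\alpha^2h_t/s=4y^2$. The distance between $N(0,C)$ and $N(v,C)$ is then $\mathbb P\{|g|\le y\}$. ∎

To finish, fix $y'>y$ and an integer $J$. Take $\sigma^{(l)}=\sigma_1(1+2y'\varepsilon_1)^l$ in (5), for $l=0,\dots,J$. For large $n$ these matrices lie in $\mathcal N$, and the events $B_l=\{|\hat\sigma_1/\sigma^{(l)}-1|\le y\varepsilon_1\}$ are disjoint.

Let $\mathbb P_l$ be the law of the output under $\sigma^{(l)}$, and let $E_l=\bigcup_{j\ge l}B_j$. Telescoping gives
$$\sum_{l=0}^J\mathbb P_l(B_l)=\mathbb P_0(E_0)+\sum_{l=1}^J\big(\mathbb P_l(E_l)-\mathbb P_{l-1}(E_l)\big)\le1+J\,\mathbb P\{|g|\le y'\}+o(1),$$
where the inequality uses Lemmas 1 and 2. Some $l$ and some realization of $U,V$ therefore have success probability at most $1/(J+1)+\mathbb P\{|g|\le y'\}+o(1)$. Let $J\to\infty$ and $y'\downarrow y$. ∎

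## Appendix C: Proof of Theorem 3

(a) The left inequality is interlacing. For the right one, let $P$ be a minimizer for $h_{m-1}$ and put $p(\lambda)=\delta^{m-1}P(\lambda/\delta)$. With $Z,F$ as in Appendix A, the Krylov space contains, in singular vector coordinates, the columns of
$$p(\Sigma)ZF^\dagger p(\Sigma_k)^{-1}=\begin{bmatrix}I\\E\end{bmatrix}.$$
The columns of $\sqrt d\,F^\dagger$ are asymptotically orthonormal and independent of the trailing rows. The law of large numbers gives
$$E^TE=\frac{n\delta^{2m-2}}d\big(h_{m-1}\Sigma_k^{2-2m}+o_P(1)\big).$$
Use the first $i$ columns as a trial space in the Courant–Fischer theorem. This yields
$$\hat\sigma_i^2\ge\frac{\sigma_i^2}{1+(h_{m-1}+o_P(1))\,n\delta_i^{2m-2}/d},$$
which proves (a).

(b) Use (5) with $\sigma=\sigma_i$, rescaled to $1$, and apply Lemma 1 with two-sided slots. In singular vector coordinates, any vector in the span of the right queries has the form
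$$v=\sum_{a,j}(\Sigma/\delta)^jZ_ac_{aj},\qquad j\le m_a-1,$$
with one parity of $j$ for each $a$. Only one slot contributes the degree $m-1$; call that coefficient vector $c_*$. Put
$$\mathcal H=\sum_a\int\Big\|\sum_jc_{aj}x^j\Big\|^2d\nu.$$
Richness gives $\|c_{aj}\|^2=O(\mathcal H)$. The definition of $h_{m-1}$ gives $h_{m-1}\|c_*\|^2\le\mathcal H$. The first coordinate $v_1=\sum_{a,j}\delta^{-j}w_a^Tc_{aj}$ therefore satisfies
$$v_1^2\le(1+o_P(1))\,d\,\delta^{2-2m}\mathcal H/h_{m-1}.$$

Since $d=o(n)$, Bernstein's inequality and a union bound over $1/4$-nets of the unit sphere of $\mathbb R^d$ show that
$$\Big\|\frac1nW_a^T\Lambda^jW_b-\mathbf 1_{a=b}\Big(\int x^jd\nu\Big)I\Big\|=o_P(1).$$
The other coordinates of $v$ thus have squared norm $(1+o_P(1))n\mathcal H$. Both estimates are uniform in the coefficients, so $\|v\|^2-v_1^2\ge(2-o_P(1))\beta_iv_1^2$. As $\delta\to0$ and $\beta_i\to0$, it follows that
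$$\|\Sigma v\|\le\big(1-(1-o_P(1))\beta_i\big)\|v\|.\tag{6}$$
The same bound holds on the left.

We now use Parrott's theorem [17]: given blocks $B_{11},B_{12},B_{21}$, some choice of $B_{22}$ makes the norm of the $2\times2$ block matrix equal to the larger of the norms of its first block row and its first block column.

Apply it to $U\Sigma V^T$ in bases that begin with the spans of the left and right queries. By (6), the unobserved block can be replaced so that the norm becomes at most $1-(1-o_P(1))\beta_i$. For large $n$, the $i$th singular value of the modified matrix (5) obeys the same bound.

With the same seed, the algorithm receives the same answers on the modified matrix and returns the same output. Since it is certified, that output also obeys the bound. Averaging over $U,V$ gives the required matrices. ∎

## Appendix D: Proof of Theorem 4

For $j\ge1$, let $C_j$ be the Chebyshev polynomial of the first kind. The monic polynomial $2^{1-j}C_j$ shows that $h_j\le4^{1-j}$ for every $\nu$.

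Let $\nu_*$ be the distribution of $|\cos(l\pi/j)|$ with $l$ uniform on $\{0,\dots,2j-1\}$. We have $C_j(\cos(l\pi/j))=(-1)^l$, and
$$\sum_l(-1)^l\cos(rl\pi/j)=0\qquad(0\le r<j).$$
Thus, in $L^2(\nu_*)$, $C_j$ has norm one and is orthogonal to all polynomials of lower degree and the same parity. Hence $h_j(\nu_*)=4^{1-j}$.

Mix $\nu_*$ with the uniform distribution on $[0,1]$, giving the latter weight $\vartheta$. The result $\nu_\vartheta$ is rich, and $h_j(\nu_\vartheta)\ge(1-\vartheta)4^{1-j}$.

Every sequence of matrices in $\mathcal A$ has a subsequence satisfying (A2). Apply Theorems 1 and 3(a) along subsequences of nearly worst inputs, using $h_j\le4^{1-j}$. This shows that MC-QLP and block Lanczos achieve the stated probabilities.

For the converse, choose the leading singular values in the interiors of their intervals and the trailing ones with limit $\nu_\vartheta$. Apply Theorem 2 with $j=t$, or Theorem 3(b) with $j=m-1$, and let $\vartheta\to0$. ∎
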